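# Nested Parallelepipeds and the Read–Write Trade-off in Loop Nests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hölder–Brascamp–Lieb (HBL) inequalities bound the total traffic of a loop nest between slow and fast memory, and parallelepiped tiles attain the bound. We ask how the traffic can be divided among the arrays. We consider nests over a cube, with linear subscripts, freely reorderable iterations and an indivisible loop body. For these we determine all possible vectors of per-array traffic, up to constant factors and an additive term of the order of the memory size. The answer is a linear program indexed by chains of subspaces. The lower bound comes from an HBL inequality for nested partitions, and nested parallelepipeds attain it. We then characterize the nests that have a communication optimal schedule with asymptotically fewer writes than reads, and classify the trade-off curves between reads and writes.

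## 1 Background: HBL Inequalities and Traffic

Let $\phi_j:\mathbb Z^d\to\mathbb Z^{d_j}$, $j=1,\dots,n$, be nonzero linear maps. We extend them to $\mathbb R^d$, write $K_j$ for their kernels, and assume $\bigcap_jK_j=0$. A subgroup of $\mathbb Z^d$ will be represented by its real span, a *rational subspace*. By [CDKSY15], a vector $s\ge0$ satisfies

$$|S|\le\prod_j|\phi_j(S)|^{s_j}\qquad\text{for all finite nonempty }S\subset\mathbb Z^d \tag{1.1}$$

if and only if $\dim U\le\sum_js_j\dim\phi_j(U)$ for every rational subspace $U$. These vectors form a polyhedron $\mathcal P$, and $s_{\rm HBL}$ is the minimum of $\sum_j s_j$ on $\mathcal P$.

The maps describe a loop nest whose iteration $x\in\{1,\dots,N\}^d$ uses the entries $A_j[\phi_j(x)]$ of $n$ distinct arrays. The following model is in force throughout.

**Definition 1.** A *schedule* executes every iteration once, in any order. Its fast memory holds $M\ge n$ entries and is initially empty. An iteration can run only while all $n$ of its entries are in fast memory. The *traffic* $Q_j$ is the number of loads of entries of $A_j$, and $Q=\sum_jQ_j$.

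The arrays indexed by a nonempty set $W$ are *written*, meaning that each iteration updates them. We may assume that every loaded entry is used before it is evicted. Each load of a written entry is then matched by one store, so the schedule makes $Q$ reads and $Q_W=\sum_{j\in W}Q_j$ writes.

Logarithms are natural, and constants hidden by $O,\Omega,\Theta$ depend only on the maps. Note that $Q_j\ge N$, because $\phi_j$ is injective on some axis-parallel line.

For $N\ge M$, the least possible $Q$ has the order of

$$Q^*:=N^d/M^{s_{\rm HBL}-1}.$$

The lower bound is from [CDKSY13], and the matching tiles are those of Demmel and Rusciano [DR16]. This settles the problem when all words cost the same. But arrays may live on different devices, and a write may cost much more than a read. We therefore ask: **which vectors $(Q_1,\dots,Q_n)$ can a schedule have?** For large loop bounds the question can be put in terms of exponents.

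**Definition 2.** A vector $\beta\in[0,\infty)^n$ is *achievable* if there is a constant $\kappa$ such that, for every $M\ge n$ and all sufficiently large $N$, some schedule has $Q_j\le\kappa N^d/M^{\beta_j}$ for all $j$.

Theorem 13 answers the question for all $N$ and $M$, up to constant factors and an additive $O(M)$. Section 5 draws three conclusions about writes.

- If $N\ge M$ and one array is written, some schedule has $Q=O(Q^*)$ and makes a number of writes proportional to the size of the output. With several written arrays and large $N$, this is possible exactly when the kernel of one of them lies in the kernels of the others (Theorem 15).
- For large $N$, either writes can be reduced by a power of $M$ while $Q=O(Q^*)$, or every asymptotic saving in writes costs reads. The optimal solutions of the dual LP of [DR16] decide which (Theorem 16).
- Subject to elementary restrictions, every rational convex polygon occurs as the trade-off between the two exponents (Theorem 17).

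## 2 Background: The Dual LP and Write-Avoiding Algorithms

**Definition 3 (Dual LP, [DR16]).** Over finitely supported weights $y_U\ge0$ on rational subspaces,

$$\text{maximize }\sum_Uy_U\dim U\qquad\text{subject to}\qquad\sum_Uy_U\dim\phi_j(U)\le1\quad\text{for all }j.$$

Its value is $s_{\rm HBL}$. Demmel and Rusciano show that some optimal solution is supported on a flag of nonzero subspaces, and they build their tile from this flag. Such a solution has total weight at most $1$, since some $\phi_j$ is nonzero on the smallest member of the flag.

Later work treats coordinate projections with arbitrary loop bounds [DD20] and lower bounds for programs with dependences [OLPSR19, K+21, EILR24]. These results concern total traffic. The closest work that separates reads from writes is the following.

- Carson et al. [C+16] introduced write-avoiding algorithms. They gave such algorithms for matrix multiplication, triangular solves, Cholesky factorization and the direct $N$-body problem. They also proved impossibility results, for instance for the Cooley–Tukey FFT and Strassen's algorithm.
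- Blelloch et al. [BFGGS16] studied a model in which writes are more expensive than reads. Blelloch and Gu [BG20] analyzed cache-oblivious grid computations, including matrix multiplication, under such costs.

We know of no earlier treatment of the individual $Q_j$ for general linear subscripts.

The standard lower bound argument, which goes back to [HK81], does give some information. A typical block of $M^\lambda$ consecutive iterations touches about $M^{\max(1,\lambda-\beta_j)}$ entries of $A_j$ at most. Inequality (1.1) then leads to the test

$$\lambda\le\sum_js_j\max(1,\lambda-\beta_j)\qquad\text{for all }\lambda\ge0,\ s\in\mathcal P. \tag{2.1}$$

Appendix A.1 shows that this test can miss a power of $M$. It overlooks the fact that long blocks are unions of short ones.

To use that fact we borrow several ideas. The entropy form of Brascamp–Lieb inequalities is from [CC09]. The flag attached to one supermodular function in Lemma 6 is its principal partition [F80], or Harder–Narasimhan filtration; see [HKKP17] for modular lattices. The proof that these flags are nested is Topkis's monotonicity argument [T78]. For a single set and coordinate projections, comparison with a box is the theorem of Bollobás and Thomason [BT95].

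## 3 Lower Bounds from Chains

An array that is to move rarely needs a large tile. So we give each array its own tile, and replace the subspaces of Definition 3 by chains.

**Definition 4 (Chain LP).** A *chain* is a sequence $\mathbf U=(U_1\subseteq\dots\subseteq U_n)$ of subspaces of $\mathbb R^d$. A *weighting* $y$ is a finitely supported non-negative function on chains. Set

$$|y|=\sum_{\mathbf U}y_{\mathbf U},\qquad v_j(y)=\sum_{\mathbf U}y_{\mathbf U}\dim U_j,\qquad c_j(y)=\sum_{\mathbf U}y_{\mathbf U}\dim\phi_j(U_j).$$

We call $y$ *feasible* if $|y|\le\log N$ and $c_j(y)\le\log(3M)$ for all $j$.

Here $e^{v_j}$ will be the volume of the $j$th tile, and $e^{c_j}$ the order of its footprint in $A_j$. The reuse of $A_j$ within the tile is measured by

$$v_j(y)-c_j(y)=\sum_{\mathbf U}y_{\mathbf U}\dim(U_j\cap K_j). \tag{3.1}$$

A chain enters only through its *pattern* $(\dim U_j,\dim\phi_j(U_j))_{j\le n}$. There are finitely many patterns, so this is a finite linear system.

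### 3.1 Nested Flags

Let $\mathcal L$ be the family of subspaces generated from $0,\mathbb R^d,K_1,\dots,K_n$ by sums and intersections. Its members are rational.

**Definition 5.** A *graded flag* is a family of subspaces of the form

$$U(t)=\operatorname{span}\{b_i:t_i\ge t\},\qquad t\ge0,$$

where $b_1,\dots,b_d$ is an orthonormal basis and $t_1,\dots,t_d\ge0$.

Suppose $U_1(t)\subseteq\dots\subseteq U_n(t)$ are graded flags in $\mathcal L$ that vanish for $t>\ell$. Give each chain the length of the set of $t\in[0,\ell]$ at which it equals $(U_1(t),\dots,U_n(t))$. A weighting obtained in this way is called *sorted*.

The next lemma serves both the lower bound and the construction.

**Lemma 6 (Nested Flag Lemma).** *Let $\ell\ge0$, and let $g_1,\dots,g_m:\mathcal L\to\mathbb R$ take finitely many values. Suppose that for all $U,V\in\mathcal L$:*

1. *$0\le g_j(U)\le\ell\dim U$;*
2. *$g_j(U)+g_j(V)\le g_j(U+V)+g_j(U\cap V)$;*
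3. *if $U\subseteq V$, then $0\le g_1(V)-g_1(U)\le\dots\le g_m(V)-g_m(U)$.*

*Then there are graded flags $U_1(t)\subseteq\dots\subseteq U_m(t)$ in $\mathcal L$, vanishing for $t>\ell$, such that*

$$g_j(K)\le\int_0^\ell\dim(U_j(t)\cap K)\,dt\qquad\text{for all }K\in\mathcal L, \tag{3.2}$$

*with equality for $K=\mathbb R^d$.*

*Proof.* Put $G_{j,t}(U)=g_j(U)-t\dim U$. This function attains its maximum on $\mathcal L$, and it also satisfies condition 2.

Let $j\le j'$ and $t\ge t'$. Suppose $U$ maximizes $G=G_{j,t}$ and $U'$ maximizes $G'=G_{j',t'}$. Conditions 2 and 3 give

$$G'(U+U')-G'(U')\ \ge\ G'(U)-G'(U\cap U')\ \ge\ G(U)-G(U\cap U')\ \ge\ 0.$$

So $U+U'$ maximizes $G'$. The case $G=G'$ shows that $G_{j,t}$ has a largest maximizer, which we call $U_j(t)$. The general case shows that $U_j(t)\subseteq U_{j'}(t')$. Condition 3 gives $U_j(0)=\mathbb R^d$, and condition 1 gives $U_j(t)=0$ for $t>\ell$.

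Now fix $j$ and drop it from the notation. Let $0=F_0\subsetneq\dots\subsetneq F_r=\mathbb R^d$ be the values of $U(t)$. Each is taken on an interval. Let $t_k$ be the common endpoint of the intervals for $F_k$ and $F_{k-1}$. By continuity both subspaces maximize $G_{t_k}$. Hence $U(t)\supseteq F_k$ exactly when $t\le t_k$, and $U(t)$ is a graded flag.

For $K\in\mathcal L$, put $\delta_k=\dim(K\cap F_k)-\dim(K\cap F_{k-1})$. Condition 2, followed by the fact that $F_{k-1}$ maximizes $G_{t_k}$, gives

$$g(K\cap F_k)-g(K\cap F_{k-1})\le g\big((K\cap F_k)+F_{k-1}\big)-g(F_{k-1})\le t_k\delta_k .$$

Summing over $k$ yields $g(K)\le\sum_kt_k\delta_k$, which is (3.2). If $K=\mathbb R^d$, both inequalities are equalities, because $F_k$ is also a maximizer. ∎

Our first application extends the passage to a flag in [DR16] from subspaces to chains.

**Proposition 7.** *For every weighting $y$ there is a sorted weighting $\tilde y$ with $|\tilde y|=|y|$, $v_j(\tilde y)=v_j(y)$ and $c_j(\tilde y)\le c_j(y)$ for all $j$. Moreover, a finite list of chains in $\mathcal L$ that suffices for the Chain LP can be computed from the maps.*

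*Proof.* Take $\ell=|y|$ and $g_j(K)=\sum_{\mathbf U}y_{\mathbf U}\dim(U_j\cap K)$. Condition 1 is clear. Condition 2 holds because $U_j\cap(K+K')$ contains $(U_j\cap K)+(U_j\cap K')$. For $K\subseteq K'$, the quotient $(U_j\cap K')/(U_j\cap K)$ embeds in the corresponding quotient for $U_{j+1}$, which gives condition 3. Now use (3.2) with $K=\mathbb R^d$ and with $K=K_j$, together with (3.1).

Whether a pattern is realized by a chain of real subspaces is decidable, by Tarski's decision procedure for the real field. List the realizable patterns. Then enumerate chains in $\mathcal L$ until each listed pattern is matched by a convex combination of enumerated chains, with equal $v_j$ and no larger $c_j$. The first assertion, applied to unit weights, shows that this stops. ∎

We make no claim about the running time in general. For coordinate projections, however, $\mathcal L$ consists of coordinate subspaces and the LP has only $nd$ variables. They are vectors

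$$0\le u^1\le\dots\le u^n\le(\log N,\dots,\log N)\quad\text{in }\mathbb R^d, \tag{3.3}$$

where $u^j_i$ is the total weight of the chains with $e_i\in U_j$. Then $v_j$ is the sum of the entries of $u^j$, and $c_j$ is their sum over the subscripts of $A_j$. Conversely, the level sets of such vectors define a weighting.

### 3.2 An HBL Inequality for Nested Partitions

Write $H$ for Shannon entropy. Call finitely valued random variables $T_1,\dots,T_n$ *nested* if each $T_{j+1}$ is a function of $T_j$.

**Theorem 8 (Chain HBL Theorem).** *Let $X$ be a random point of $\{1,\dots,N\}^d$, and let $T_1,\dots,T_n$ be nested. There is a sorted weighting with*

$$|y|=\log N,\qquad v_j(y)=H(X\mid T_j),\qquad c_j(y)\le H(\phi_j(X)\mid T_j).$$

*Consequently, for real $a_j$ and $s_j\ge0$, the inequality*

$$\sum_ja_jH(X\mid T_j)\le\sum_js_jH(\phi_j(X)\mid T_j) \tag{3.4}$$

*holds for all $N$, all $X$ and all nested $T_j$ if and only if $\sum_ja_j\dim U_j\le\sum_js_j\dim\phi_j(U_j)$ for every chain in $\mathcal L$.*

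Taking $a=(1,0,\dots,0)$, constant $T_j$ and $X$ uniform on a translate of $S$ recovers (1.1).

*Proof.* Write $X_U$ for the coset $X+U$, and put

$$g_j(U)=H(X\mid X_U,T_j)=H(X\mid T_j)-H(X_U\mid T_j).$$

We check the conditions of Lemma 6 with $\ell=\log N$.

A point of a given coset of $U$ is determined by a suitable set of $\dim U$ coordinates. The coset therefore contains at most $N^{\dim U}$ points of the cube, which gives condition 1.

The pair $(X_U,X_V)$ carries the same information as $X_{U\cap V}$, and each of its members determines $X_{U+V}$. Submodularity of entropy gives condition 2.

If $U\subseteq V$, then $g_j(V)-g_j(U)=H(X_U\mid X_V,T_j)$. This is non-negative, and it does not decrease when $T_j$ is replaced by a function of $T_j$. This is condition 3.

The lemma, with $K=\mathbb R^d$ and $K=K_j$, now gives the weighting. Summing the inequalities for chains against this weighting proves (3.4).

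Conversely, take a chain in $\mathcal L$. Choose independent integer vectors $b_1,\dots,b_d$ such that each $U_j$ is spanned by an initial segment. Let $X=\sum_i\xi_ib_i$, translated into a cube, with the $\xi_i$ independent and uniform on $\{1,\dots,L\}$. Put $T_j=X_{U_j}$. Then

$$H(X\mid T_j)=\dim U_j\cdot\log L,\qquad H(\phi_j(X)\mid T_j)\le(\dim\phi_j(U_j)+o(1))\log L .$$

Letting $L\to\infty$ in (3.4) gives the inequality for this chain. ∎

**Proposition 9.** *Let $q_1\ge\dots\ge q_n\ge M$. If a schedule has $Q_j\le q_j$ for all $j$, then some feasible weighting satisfies*

$$v_j(y)\ge\log\frac{MN^d}{2q_j}\qquad\text{for all }j. \tag{3.5}$$

*Proof.* Let $L_j$ be the least of $1,2,4,\dots$ that is at least $MN^d/q_j$. Cut the sequence of iterations into consecutive blocks of length $L_j$, the last possibly shorter. Let $X$ be a uniformly random iteration and $T_j$ its block. Since $L_j$ divides $L_{j+1}$, the $T_j$ are nested.

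There are at most $N^d/L_j+1\le2q_j/M$ blocks. Hence

$$H(X\mid T_j)=\log N^d-H(T_j)\ge\log\frac{MN^d}{2q_j}.$$

Charge each load of $A_j$ to the block of the next iteration, and let $p_B$ be the number charged to block $B$. That block uses at most $M+p_B$ entries of $A_j$. If $L_j>1$, then $L_j<2MN^d/q_j$, and concavity of the logarithm gives

$$H(\phi_j(X)\mid T_j)\le\log\sum_B\frac{|B|}{N^d}(M+p_B)\le\log\Big(M+\frac{L_jq_j}{N^d}\Big)\le\log(3M).$$

If $L_j=1$, this entropy is zero. Theorem 8 completes the proof. ∎

## 4 Attainability by Nested Tilings

### 4.1 Parallelepipeds from Graded Flags

To a graded flag as in Definition 5 we attach the rectangular parallelepiped, or *brick*,

$$P=\Big\{\sum_ia_ib_i:\ -\tfrac12e^{t_i}\le a_i<\tfrac12e^{t_i}\Big\}.$$

Its volume is $\exp\int\dim U(t)\,dt$. Its translates by integer combinations of the vectors $e^{t_i}b_i$ partition $\mathbb R^d$, and we call them the *tiles* of $P$.

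Three or more flags need not have a common basis, so we cannot expect each tiling to refine the next. Part (b) below shows that this costs only a constant. Part (a) is a form of the Growing Parallelepiped Lemma of [DR16].

**Lemma 10 (Brick Lemma).** *Let $P,P'$ be the bricks of graded flags $U(t),U'(t)$.*

*(a) Every translate of $\phi_j(P)$ contains $O\big(\exp\int\dim\phi_j(U(t))\,dt\big)$ integer points.*

*(b) If $U(t)\subseteq U'(t)$ for all $t$, then every translate of $P'$ meets at most $(2d+1)^d\operatorname{vol}P'/\operatorname{vol}P$ tiles of $P$.*

*Proof.* (a) Choose an orthonormal basis $f_k$ of $\mathbb R^{d_j}$ and numbers $r_k\ge0$ such that $\phi_j(U(t))=\operatorname{span}\{f_k:r_k\ge t\}$ for $t>0$. If $t_i>r_k$, then $\phi_j(b_i)\in\phi_j(U(t_i))$ is orthogonal to $f_k$. The width of $\phi_j(P)$ in direction $f_k$ is therefore at most $d\|\phi_j\|e^{r_k}$.

The unit cubes centered at the integer points in question thus fit in a box with sides $d\|\phi_j\|e^{r_k}+\sqrt{d_j}$. Its volume is $O(e^{\sum r_k})$, and $\sum_k r_k=\int\dim\phi_j(U(t))\,dt$.

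(b) The vector $\frac12e^{t_i}b_i$ lies in $U'(t_i)$, which is spanned by edges of $P'$ of length at least $e^{t_i}$. So it lies in the closure $\overline{P'}$. Hence $P-P\subseteq2d\,\overline{P'}$, and every tile that meets $x+P'$ lies in $x+(2d+1)\overline{P'}$. Compare volumes. ∎

Constant factors in the memory size are also harmless, for each array separately.

**Lemma 11 (Bank Lemma).** *A schedule that uses $O(M)$ words of fast memory can be replaced by one that uses $M$ words, with each $Q_j$ multiplied by $O(1)$.*

*Proof.* Divide the larger memory into $p=O(1)$ banks of at most $\lfloor M/n\rfloor$ words. An entry remains in one bank from load to eviction. For each tuple $(k_1,\dots,k_n)$ of banks, replay the schedule. Keep only the loads of $A_j$ into bank $k_j$, and only the iterations whose $j$th operand is in bank $k_j$ for every $j$.

Each replay fits in $M$ words, and each iteration runs in exactly one replay. Each load is repeated at most $p^{n-1}$ times. ∎

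### 4.2 The Schedule

**Algorithm 1** (Execute the nest from a sorted weighting)

*Input:* the bricks $P_1,\dots,P_n$ of graded flags $U_1(t)\subseteq\dots\subseteq U_n(t)$.

Call $\mathrm{Run}(n,\{1,\dots,N\}^d)$, where $\mathrm{Run}(j,S)$ does the following.

1. If $j=0$, execute the iterations in $S$ and return.
2. For each tile $P$ of $P_j$ that meets $S$:
   - load the entries of $A_j$ indexed by $\phi_j(S\cap P)$;
   - call $\mathrm{Run}(j-1,S\cap P)$;
   - evict these entries, storing them if $j\in W$.

**Proposition 12.** *For every feasible weighting $y$ there is a schedule with*

$$Q_j=O\big(N^de^{c_j(y)-v_j(y)}\big)\qquad\text{for all }j.$$

*Proof.* By Proposition 7 we may assume that $y$ is sorted. Run Algorithm 1.

Let $P_{n+1}$ be the axis-parallel brick with all sides $N$. A translate of it contains the iteration space, and its graded flag contains $U_n(t)$ because $|y|\le\log N$. Apply Lemma 10(b) at levels $n,n-1,\dots,j$. The volume ratios telescope, so the loop body at level $j$ is entered $O(N^d/\operatorname{vol}P_j)=O(N^de^{-v_j(y)})$ times.

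By Lemma 10(a), each visit loads $O(e^{c_j(y)})$ entries. This gives the stated traffic. It also shows that $O(M)$ words are in use at any moment, so Lemma 11 applies. ∎

The two bounds now meet.

**Theorem 13 (Traffic Theorem).** *In the model of Definition 1, let $N\ge1$ and $M\ge n$. Given targets $q_j\ge M$, number the arrays so that $q_1\ge\dots\ge q_n$.*

*(a) If no feasible weighting satisfies (3.5), then every schedule has $Q_j>q_j$ for some $j$.*

*(b) If a feasible weighting satisfies (3.5), then some schedule has $Q_j=O(q_j)$ for every $j$.*

*Proof.* Part (a) is Proposition 9. For (b), insert (3.5) and $e^{c_j(y)}\le3M$ into Proposition 12. ∎

**Corollary 14.** *(a) Let $N\ge M$, and let a word of $A_j$ cost $\omega_j$, where $0<\omega_1\le\dots\le\omega_n$. Uniformly in the costs, the minimum of $\sum_j\omega_jQ_j$ is $\Theta(MN^de^{-z})$, where*

$$z=\max_{y\text{ feasible}}\ \min_j\big(v_j(y)-\log\omega_j\big).$$

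*(b) A vector $0\le\beta_1\le\dots\le\beta_n$ is achievable if and only if some weighting has $v_j(y)\ge1+\beta_j$ and $c_j(y)\le1$ for all $j$.*

*Proof.* (a) Proposition 12 gives the upper bound. For a schedule of cost $\Gamma$, apply Proposition 9 with $q_j=\Gamma/\omega_j\ge Q_j\ge M$. This gives $z\ge\log(MN^d/2\Gamma)$.

(b) Given such a $y$, the weighting $y\log M$ is feasible once $N\ge M^{|y|}$, and Proposition 12 applies. Conversely, use Proposition 9 with $q_j=\kappa N^d/M^{\beta_j}$ and large $N$. Divide the weighting by $\log(3M)$ and let $M\to\infty$. The right-hand sides for which a finite linear system is solvable form a closed set, so the limiting system is solvable. ∎

The achievable vectors thus form a union of rational polyhedra, one for each ordering of the arrays.

## 5 Reads against Writes

Number the written arrays last. We now need only pairs $U\subseteq U'$, where a pair stands for the chain with $U_j=U$ for $j\notin W$ and $U_j=U'$ for $j\in W$. Let $\mathcal R$ be the set of $(\sigma,\tau)\in\mathbb R^2$ for which some weighting of pairs satisfies

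$$\begin{aligned}
&\textstyle\sum y\dim U\ge\sigma,&\qquad&\textstyle\sum y\dim\phi_j(U)\le1\quad\text{for all }j,\\
&\textstyle\sum y\dim U'\ge\tau,&&\textstyle\sum y\dim\phi_j(U')\le1\quad\text{for }j\in W.
\end{aligned} \tag{5.1}$$

This is a rational polyhedron, closed under decreasing either coordinate. Pairs from $\mathcal L$ suffice, by the proof of Proposition 7 with two functions. In particular $\sigma\le s_{\rm HBL}$ on $\mathcal R$. Pairs with $U=U'$ show that $(s_{\rm HBL},s_{\rm HBL})\in\mathcal R$.

A chain in turn gives a pair: keep $U_1$ and the member belonging to the first written array. So by Corollary 14(b), a point with $1\le\sigma\le\tau$ lies in $\mathcal R$ exactly when the exponents $\sigma-1$ for reads and $\tau-1$ for writes are achievable together. Likewise, for $N\ge M$, Proposition 9 with targets $Q$ and $Q_W$ shows that every schedule satisfies

$$\frac1{\log(3M)}\Big(\log\frac{MN^d}{2Q},\ \log\frac{MN^d}{2Q_W}\Big)\in\mathcal R. \tag{5.2}$$

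### 5.1 When Writes Can Be Avoided

The output has $\Theta(N^r)$ entries, where $r=\max_{j\in W}\operatorname{rank}\phi_j$, and each must be written at least once. Put $K_W=\bigcap_{j\in W}K_j$.

**Theorem 15.** *Let $N\ge M$.*

*(a) If $K_W=K_w$ for some $w\in W$, then some schedule has $Q=O(Q^*)$ and $Q_W=O(N^r)$. This includes every nest with one written array.*

*(b) Otherwise every schedule has $Q_W=\Omega(N^{r+1}/M^{|W|-1})$.*

*Proof.* (a) Take an optimal solution $y$ of the Dual LP with total weight at most $1$. Put weight $y_U\log M$ on the pair $(U,U+K_W)$. Add weight on $(0,K_W)$ until the total is $\log N$. Adding $K_W$ to a subspace does not change its image under a written map, so this weighting is feasible.

The reuse (3.1) is at least $(s_{\rm HBL}-1)\log M$ for every array. For a written array it is also at least $\dim K_W\cdot\log N=(d-r)\log N$. Apply Proposition 12.

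(b) Here $\dim K_W\le d-r-1$. Every subspace satisfies $\dim U'\le\dim K_W+\sum_{j\in W}\dim\phi_j(U')$. Summing this against the weighting from Proposition 9, with targets $Q$ and $Q_W$, gives

$$\frac{MN^d}{2Q_W}\le N^{d-r-1}(3M)^{|W|}.\qquad∎$$

In case (b) one may still hope for far fewer writes than reads. Two notions from the Dual LP settle this. Call an array *binding* if its constraint is tight in every optimal solution. Call a subspace *active* if it has positive weight in some optimal solution; the zero subspace is always active. For a subspace $U$, set

$$\overline U=\bigcap_{j\in W,\ j\text{ binding}}(U+K_j),$$

where an empty intersection is $\mathbb R^d$. This is the largest extension of $U$ that enlarges its image in no binding written array.

**Theorem 16 (Write-Avoidance Dichotomy).**

*(a) Suppose $\overline U\ne U$ for some active $U$. Then there is $\epsilon>0$ such that, for every $M\ge n$ and all sufficiently large $N$, some schedule has $Q=O(Q^*)$ and $Q_W=O(Q^*/M^\epsilon)$.*

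*(b) Otherwise there is $\theta>0$ such that every schedule with $N\ge M$ satisfies*

$$\frac Q{Q^*}=\Omega\bigg(\Big(\frac{Q^*}{Q_W}\Big)^{\theta}\bigg).$$

*In particular, $Q=O(Q^*)$ forces $Q_W=\Omega(Q^*)$.*

*Proof.* Write $s=s_{\rm HBL}$.

(a) Average optimal solutions to obtain one that gives $U$ positive weight and has slack in every non-binding constraint. Regard it as a weighting of pairs $(V,V)$. Move a small weight $\epsilon$ from $(U,U)$ to $(U,\overline U)$. The first line of (5.1) is unaffected, as are the constraints of the binding written arrays. The remaining constraints had slack. Hence $(s,s+\epsilon)\in\mathcal R$.

(b) Suppose $(s,\tau)\in\mathcal R$, witnessed by a weighting $y$ of pairs from $\mathcal L$. The first members of the pairs form an optimal solution of the Dual LP, so they are active. For a binding $j\in W$,

$$1=\sum y\dim\phi_j(U)\le\sum y\dim\phi_j(U')\le1.$$

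Thus $\phi_j(U')=\phi_j(U)$ for every pair in the support. It follows that $U'\subseteq\overline U=U$, and so $\tau\le s$.

Now $\mathcal R$ is cut out by finitely many inequalities with non-negative coefficients. It contains $(s,s)$ but no point $(s,s+\epsilon)$ with $\epsilon>0$. So one of these inequalities is tight at $(s,s)$ and has a positive coefficient of $\tau$. Adding $\sigma\le s$ to it and rescaling gives $\sigma+\theta\tau\le(1+\theta)s$ on $\mathcal R$, with $\theta>0$. Apply this to the point (5.2). ∎

The proof shows that only active subspaces in $\mathcal L$ need to be tested. For coordinate projections these satisfy $\overline U=U+\overline 0$. Case (a) then holds exactly when some loop index occurs in no binding written array. For general subscripts, nonzero active subspaces are needed (Appendix A.2).

### 5.2 The Possible Trade-offs

If $K_W\ne0$, the pair $(0,K_W)$ can carry any weight, and $\mathcal R$ is the half-plane $\sigma\le s_{\rm HBL}$. The remaining regions have a complete description. We say that a point is *below* another if it is no larger in either coordinate.

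**Theorem 17.** *A subset of the plane is the region $\mathcal R$ of a nest with $K_W=0$ if and only if it consists of the points below the convex hull of a finite nonempty set of rational points $(\sigma_k,\tau_k)$ with $1\le\sigma_k\le\tau_k$. Every such region is realized by coordinate projections.*

*Proof.* If $K_W=0$, every weighting in (5.1) has $\sum y\dim U\le\sum y\dim U'\le|W|$. So $\mathcal R$ consists of the points below the convex hull of its vertices. These are rational maximal points with $\sigma\le\tau$. Since $(1,1)\in\mathcal R$, they have $\tau\ge1$.

Take a weighting for a vertex $(\sigma,\tau)$. Move a fraction $1/\tau$ of the weight of each pair $(U,U')$ to $(U',U')$, and the rest to $(0,U')$. This shows that $(1,\tau)\in\mathcal R$, so $\sigma\ge1$ by maximality.

For the converse, let $b$ be a common denominator of all the $\sigma_k$ and $\tau_k$. Take disjoint sets $D_k$ of $b\tau_k$ loop indices, with subsets $E_k\subseteq D_k$ of size $b\sigma_k$. Define the arrays as follows.

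- For each choice of $b$-element subsets $B_k\subseteq D_k$, a written array has subscripts $\bigcup_kB_k$.
- For each choice of $b$-element subsets $B_k\subseteq E_k$, a read-only array has subscripts $\bigcup_k\big(B_k\cup(D_k\setminus E_k)\big)$.

Every index occurs in a written array, so $K_W=0$. As in (3.3), system (5.1) becomes a system for vectors $0\le u\le u'$. The choice $u=\frac1b\mathbf 1_{E_k}$, $u'=\frac1b\mathbf 1_{D_k}$ shows that $(\sigma_k,\tau_k)\in\mathcal R$.

Now let $u,u'$ witness any point $(\sigma,\tau)\in\mathcal R$, and write $u(B)=\sum_{i\in B}u_i$. Let $\mu_k$ be the maximum of $u'(B)$ over $b$-element subsets of $D_k$. Let $\nu_k$ be the maximum of $u(B)$ over $b$-element subsets of $E_k$. The constraints give

$$\nu_k\le\mu_k,\qquad\sum_k\mu_k\le1,\qquad\sum_k\big(\nu_k+u(D_k\setminus E_k)\big)\le1.$$

Averaging over subsets gives $u'(D_k)\le\tau_k\mu_k$ and $u(E_k)\le\sigma_k\nu_k$. Increase $\mu_1$ until $\sum_k\mu_k=1$. Then

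$$\tau\le\sum_k\mu_k\tau_k,\qquad\sigma\le1+\sum_k(\sigma_k-1)\nu_k\le\sum_k\mu_k\sigma_k .\qquad∎$$

## 6 Two Cases with Explicit Regions

For maps of rank one and of rank $d-1$, the two families singled out in [DR16], the Chain LP can be solved in closed form. In both proofs we number the arrays so that $\beta_1\le\dots\le\beta_n$.

### 6.1 Rank One Maps

**Proposition 18.** *Suppose every $\phi_j$ has rank one. Then $\beta\ge0$ is achievable if and only if the maps with $\beta_j>d-1$ have a common nonzero kernel vector.*

*Proof.* Let $K$ be their common kernel, taken to be $\mathbb R^d$ if there are no such maps. Suppose $K\ne0$. Put weight $1$ on the constant chain $\mathbb R^d$. Put a large weight on the chain that equals $K$ where $\beta_j>d-1$ and equals $0$ elsewhere. This weighting satisfies Corollary 14(b).

If $K=0$, choose a set $I$ of $d$ of these maps with trivial common kernel, and let $j=\min I$. Every chain has $\dim U_j\le\sum_{i\in I}\dim\phi_i(U_i)$. Corollary 14(b) would then force $1+\beta_j\le d$, which is false. ∎

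### 6.2 Rank $d-1$ Maps

**Proposition 19.** *Suppose every $K_j$ is a line. Then $\beta\ge0$ is achievable if and only if*

$$\sum_{i\in I}\beta_i-\max_{i\in I}\beta_i\le1$$

*for every nonempty $I$ such that the lines $K_i$, $i\in I$, are independent.*

*Proof.* Take such an $I$, and let $j=\max I$. The map $\phi_j$ is injective on the sum of the other lines. So every chain satisfies

$$\sum_{i\in I\setminus\{j\}}\dim(U_i\cap K_i)\le\dim\phi_j(U_j).$$

Summing against a weighting from Corollary 14(b) and using (3.1) proves necessity.

For sufficiency, let $U_j(t)$ be the sum of the lines $K_i$ with $i\le j$ and $\beta_i>t$. Weight these chains by length over $0\le t<\beta_n$. Then $U_j(t)$ contains $K_j$ for $t<\beta_j$ and is zero afterwards, so $v_j-c_j=\beta_j$.

Choose an independent set $I$ greedily from $K_j,K_{j-1},\dots,K_1$. Then $\dim U_j(t)=|\{i\in I:\beta_i>t\}|$, and hence $c_j=\sum_{i\in I}\beta_i-\beta_j\le1$. Multiply the weighting by $\log M$ and apply Proposition 12. ∎

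For matrix multiplication, the condition says that the two smaller exponents sum to at most $1$. In particular, the set of achievable vectors need not be convex.

## Appendix A: Examples

### A.1 Why Chains Are Needed

Take four loops $x_0,\dots,x_3$ and six arrays $A_{ab}[x_a,x_b]$, $a<b$. Let $A_{01},A_{02},A_{03}$ be written.

In (5.1), the three read-only arrays give $\sigma\le u_0+\frac32$. The three written arrays give $\tau\le3-2u_0'$. The nesting condition $u_0\le u_0'$ joins these into $2\sigma+\tau\le6$. By (5.2), every schedule with $N\ge M$ satisfies

$$Q^2\,Q_W=\Omega(N^{12}/M^3).$$

The bound is attained along the whole segment between the following two points.

| $u$ | $u'$ | $(\sigma,\tau)$ | reads | writes |
|---|---|---|---|---|
| $(\frac12,\frac12,\frac12,\frac12)$ | $(\frac12,\frac12,\frac12,\frac12)$ | $(2,2)$ | $N^4/M$ | $N^4/M$ |
| $(0,\frac12,\frac12,\frac12)$ | $(0,1,1,1)$ | $(\frac32,3)$ | $N^4/M^{1/2}$ | $N^4/M^2$ |

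Test (2.1) does not detect this trade-off. It admits exponent $1$ on the read-only arrays together with exponent $2$ on the written arrays. By weak duality, it suffices to give for each $\lambda$ a box whose side exponents sum to $\lambda$ and whose projections have exponents at most $\max(1,\lambda-\beta_j)$. Take

- $\frac\lambda4(1,1,1,1)$ for $\lambda\le2$;
- $\frac12(3-\lambda,\lambda-1,\lambda-1,\lambda-1)$ for $2\le\lambda\le3$;
- $(\lambda-3,1,1,1)$ for $\lambda\ge3$.

So the test underestimates the reads of a write-optimal schedule by a factor of $M^{1/2}$.

### A.2 A Saving that Comes from the Flag

Appendix A.2 of [DR16] considers the arrays

$$A_1[x_1,x_3],\quad A_2[x_2,x_4],\quad A_3[x_1,x_2,x_3+x_4],\quad A_4[x_1+x_2,x_3,x_4].$$

Here $s_{\rm HBL}=\frac32$. An optimal dual solution puts weight $\frac14$ on each of $U=\operatorname{span}(e_1-e_2,\,e_3-e_4)$ and $\mathbb R^4$. Both $(0,\frac12,\frac12,\frac12)$ and $(\frac12,0,\frac12,\frac12)$ are optimal in $\mathcal P$, so every array is binding by complementary slackness.

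Let $A_1$ and $A_2$ be written. Their kernels meet trivially, so $\overline0=0$. However, $U+K_1=U+K_2=\mathbb R^4$, so $\overline U\ne U$ and Theorem 16(a) applies. Indeed, weight $\frac14$ on each of the pairs $(U,\mathbb R^4)$ and $(\mathbb R^4,\mathbb R^4)$ gives $(\frac32,2)\in\mathcal R$.

The outer tiles are cubes of side $M^{1/2}$. The inner tiles have two sides $M^{1/2}$ along $U$ and two sides $M^{1/4}$ across it. For $N\ge M$ the schedule makes $O(N^4/M^{1/2})$ reads and $O(N^4/M)$ writes. Both orders are optimal, since $\sigma\le\frac32$ and $\tau\le|W|=2$ on $\mathcal R$.
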